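# A CLASSIFICATION BY CURVATURE OF OPTIMALITY TESTS FOR THE $C_M$-EMBEDDED PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Euclidean $C_M$-embedded problem asks for the largest ball in a nonconvex region. For every finite set of curvature patterns allowed at the touching points, we determine how hard it is to check local optimality. We assume finitely many non-osculating touching points, rational data and a second-order margin of at least $\epsilon$. The check takes polynomial time if the patterns are all concave, all umbilic or all 2-convex, and it is coNP-hard otherwise. Unless P = NP, the hard cases solvable in time polynomial in the input length and $1/\epsilon$ are exactly those that are $p$-convex for some $p$.

For strictly 2-convex touching points, which may be saddle-shaped and infinite in number, we give a necessary and sufficient condition that needs no margin. At most two curvilinear paths have to be tested, and each is determined by first-order conditions. For fixed $p$, we also approximate the global optimum in fully polynomial time when the constraints are quadrics with $p$-convex Hessians.

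**Keywords.** Design centering, lineality cone, second-order conditions, $p$-convexity, computational complexity.

## INTRODUCTION

The subject of this paper is the $C_M$-embedded, or design centering, problem with the Euclidean norm:

$$\max_{x\in S}\ d(x),\qquad d(x)=\operatorname{dist}(x,\operatorname{bd}S),\qquad S=\{z\in\mathbf R^n\mid f_\xi(z)\le 0,\ \xi\in\Omega\}.$$

Here $n\ge2$, $\Omega$ is finite, $f_\xi\in C^2$, and $S$ is bounded with nonempty interior. We assume that $\nabla f_\xi(y)\ne0$ whenever $y\in S$ and $f_\xi(y)=0$. Equivalently, one maximizes $r$ subject to $B(x,r)\subset S$.

Vidigal and Director [2] treated convex and complementary convex constraints. Xia, Strodiot and Nguyen [1] sought conditions that are both necessary and sufficient and can be used in computation. They found them in two cases: when the boundary bends strictly away from the ball at every touching point, and when it bends towards the ball at every touching point. They observed that in mixed cases the ball may be able to grow only along a curve. Their explicit criteria cover neither these cases nor saddle-shaped touching points.

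Second-order conditions [3] detect such curves, but are hard to check in general [4]. For one quadratic function under linear constraints, the role of the number of negative eigenvalues is well studied [5]–[10]. Less is known for many indefinite forms. Single-multiplier results such as [11] require the forms to span a space of small dimension. The usual treatment of $k$ homogeneous constraints with one negative eigenvalue each solves $2^k$ convex problems [12].

The purpose of this paper is to find all the curvature patterns for which an efficient second-order test exists.

1. Theorem 3.1 gives the classification, for finitely many non-osculating touching points and a given margin. Besides the concave class, there are exactly two maximal polynomial classes, unless P = NP. One is the umbilic class. The other is the 2-convex class, which contains the convex one and admits any number of saddles with unrelated concave directions.
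2. Theorem 1.3 identifies the curvilinear paths for strictly 2-convex touching points. It assumes neither a margin nor a finite touching set.
3. Theorem 4.1 approximates the global optimum for any number of $p$-convex quadrics. Corollary 4.3 transfers the classification to nonlinear programs with inequality constraints.

The notion of $p$-convexity and the use of $-\log d$ come from geometry; see Harvey and Lawson [13]. The relation between quadratic inequalities and the indices of their convex combinations is the subject of [14]. The uniqueness argument in Theorem 1.3 is of the kind used by Kojima [15]. The potential argument in Theorem 2.2 is related to correlation rounding [16]. One of our reductions adapts a device from [5], [6].

The following notation is used throughout.

- A symmetric matrix $H$ is identified with its form, and $H(h)=H(h,h)$.
- $Y(z)$ is the set of boundary points nearest to $z$. A *contact* of $z$ is a pair $(\xi,y)$ with $y\in Y(z)$ and $f_\xi(y)=0$.
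- The form $K$ of a contact is the restriction of $\nabla^2f_\xi(y)/|\nabla f_\xi(y)|$ to the tangent hyperplane. Its eigenvalues are the *principal curvatures* $k_j\le1/d(z)$.
- In local questions the ball under test is normalized by $x=0$, $d(0)=1$. It is *stationary* if $0\in\operatorname{co}Y(0)$. This is necessary for local optimality [1].
- $N^+=\{h\mid\langle y,h\rangle\le0\ \ \forall y\in Y(0)\}$, and $L$ is the lineality space of the convex cone generated by $Y(0)$.
- The *reduced curvatures* of a contact of $0$ are $b_j=k_j/(1-k_j)\in(-1,+\infty]$.
- A list of numbers is *$p$-convex* if any $p$ of its entries have a nonnegative sum, and *strictly* so if these sums are positive. The terms apply to a contact through its reduced curvatures, and to a form through its eigenvalues.

A form is $p$-convex exactly when its trace on every $p$-dimensional subspace is nonnegative. The property is therefore preserved by convex combinations and by restriction to subspaces.

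## 1. SOME NECESSARY AND SUFFICIENT CONDITIONS

We begin with two lemmas.

**Lemma 1.1.** A 2-convex form $H$ satisfies

$$2\langle h,k\rangle H(h,k)\le|k|^2H(h)+|h|^2H(k).\tag{1.1}$$

If $H(g)<0$, then $H$ is positive definite on $g^\perp$ and $\{H<0\}=C\cup(-C)$, where

$$C=\{k\mid H(k)<0,\ \langle k,g\rangle>0\}.$$

The cone $C$ is convex, and any two of its vectors have a positive inner product.

*Proof.* For dependent $h,k$, (1.1) is an equality. Otherwise the right side minus the left side is the Gram determinant of $h,k$ times the trace of $H$ on their span.

By (1.1), $H$ is positive definite on the orthogonal complement of any vector at which it is negative. Hence $C$ is the cone over an open ellipsoid in $g+g^\perp$. The inner product does not vanish on the connected set $C\times C$, and it is positive on the diagonal. □

Put $U=-\log d$. For a contact $c=(\xi,y)$ of $z$, write $r=d(z)$ and $u=(y-z)/r$. For $\theta>1$ let $R=(\theta I-rK)^{-1}$ on $u^\perp$, with $Ru=0$. Define

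$$g_c=u/r,\qquad H_c^\theta=r^{-2}(R-I+2uu^T).$$

**Lemma 1.2.** For fixed $\theta>1$, uniformly for $z$ near $0$ and contacts $c$ of $z$,

$$U(z+v)\ge U(z)+\langle g_c,v\rangle+\tfrac12H_c^\theta(v)+o(|v|^2).$$

*Proof.* Put $\tau=Rv$, so that $|\tau|\le|v|/(\theta-1)$. The hypersurface $f_\xi=0$ contains a point

$$y'=y+\tau-\bigl(\tfrac12K(\tau)+o(|\tau|^2)\bigr)u,$$

and the remainder is uniform by compactness. Since $y'\notin\operatorname{int}S$,

$$\begin{aligned}d(z+v)^2&\le r^2-2r\langle u,v\rangle+|\tau-v|^2-rK(\tau)+o(|v|^2)\\&\le r^2-2r\langle u,v\rangle+|v|^2-R(v)+o(|v|^2).\end{aligned}$$

The second line uses $|\tau|^2-rK(\tau)\le R(v)$ and $\langle\tau,v\rangle=R(v)$. Apply $-\frac12\log$ and expand to second order. □

The next theorem allows infinitely many contacts, and allows the ball to osculate the boundary.

**Theorem 1.3.** Suppose that $0$ is stationary and that every contact $(\xi,y)$ of $0$ with $y\in L$ is strictly 2-convex. Then there are a set $\mathcal H$ of at most two unit vectors and a number $\kappa>1$, depending only on the contacts of $0$ and their forms $K$, such that the discs

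$$D_h(t)=\{z\mid\langle z,h\rangle=t,\ |z|<\kappa t\},\qquad h\in\mathcal H,$$

have the following properties for all sufficiently small $t>0$.

(i) Every $z\neq0$ sufficiently near $0$ with $d(z)\ge1$ lies in one of the discs.

(ii) At most one $z\in D_h(t)$ satisfies the first-order condition

$$\mathbf Rh\cap\operatorname{co}(Y(z)-z)\ne\emptyset.\tag{1.2}$$

When this point exists, we denote it by $\gamma_h(t)$. It is the unique maximizer of $d$ on $D_h(t)$.

(iii) If $d\ge1$ somewhere on $D_h(t)$, then $\gamma_h(t)$ exists, and $\gamma_h$ is continuous on the set of such $t$. The set $\{z\in D_h(t)\mid d(z)>1\}$ is empty or connected.

*Proof.* For a contact of $0$, the eigenvalues of $H_c^\theta$ are $1$ and the numbers $(\theta-k_j)^{-1}-1$. The latter increase to $b_j>-1$ as $\theta\downarrow1$. The contacts in $L$ form a compact set. We can therefore fix $\theta>1$ and $\delta>0$ so that, for all these contacts, any two eigenvalues of $H_c^\theta$ have sum at least $3\delta$.

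Let $J(z)$ be the convex hull of the pairs $(g_c,H_c^\theta-\delta I)$ over all contacts of $z$. Near $0$, the map $J$ is bounded and has a closed graph. Lemma 1.2 gives, for all $z,z'$ near $0$,

$$U(z')\ge U(z)+\langle g,z'-z\rangle+\tfrac12H(z'-z),\qquad(g,H)\in J(z).\tag{1.3}$$

The set $J_0=\{H\mid(0,H)\in J(0)\}$ is nonempty by stationarity. Only contacts in $L$ can have positive weight in a convex combination with $g=0$. Thus $H-\frac\delta2I$ is 2-convex for every $H\in J_0$. Define

$$\Gamma=\{k\in N^+\setminus\{0\}\mid H(k)\le0\ \ \forall H\in J_0\}.$$

If $0\neq z_j\to0$ and $d(z_j)\ge1$, then (1.3) with $z=0$ shows that every limit point of $z_j/|z_j|$ lies in $\Gamma$. If $\Gamma$ is empty, we take $\mathcal H=\emptyset$.

Otherwise fix $H^0\in J_0$ and apply Lemma 1.1 to $H^0-\frac\delta2I$. It divides $\Gamma$ into at most two parts, with inner products positive within a part and negative between the parts. Let $\mathcal H$ contain one unit vector from each nonempty part. By compactness we can choose $\kappa$ so that

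$$|k|<\kappa|\langle k,h\rangle|\qquad(k\in\Gamma,\ h\in\mathcal H).$$

This proves (i). It also shows that $d<1$ on the rim of $D_h(t)$ for small $t$, because the directions of rim points form a compact set disjoint from $\Gamma$.

Condition (1.2) says that $J(z)$ contains a pair $(ah,H)$ with $a\in\mathbf R$. We claim that, for small $t$, every such $H$ is positive definite on $h^\perp$. If not, take counterexamples $(a_jh,H_j)\in J(z_j)$, with $z_j\in D_h(t_j)$ and $t_j\to0$, converging to some $(ah,H)\in J(0)$.

Since $h\in N^+$, we have $a\le0$. Apply (1.3) from $z_j$ to $0$, and then from $0$ to $z_j$ with the pair $(0,H^0)$:

$$0\ge U(z_j)-a_jt_j-O(t_j^2),\qquad U(z_j)\ge-O(t_j^2).$$

Hence $a_j\ge-O(t_j)$, and so $a=0$. It follows that $H\in J_0$ and $H(h)\le0$. The 2-convexity of $H-\frac\delta2I$ now gives $H\ge\delta I$ on $h^\perp$. This contradicts the choice of the $H_j$ and proves the claim.

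By the claim and (1.3), a solution of (1.2) is strictly better than every other point of its disc. This proves (ii).

The directional derivative of $U$ is $U'(z;v)=\max_c\langle g_c,v\rangle$ [17]. So every local maximizer of $d$ in the open disc satisfies (1.2). If $d\ge1$ somewhere on the disc, its maximum over the closed disc is not on the rim, and $\gamma_h(t)$ exists. Continuity follows from uniqueness, the bound on the rim and the closed graph of $J$. Finally, each component of $\{d>1\}$ in the disc stays away from the rim and therefore contains a local maximizer. That maximizer must be $\gamma_h(t)$. □

**Optimality Condition 1.4.** Under the assumptions of Theorem 1.3, $0$ is locally optimal if and only if

$$d(\gamma_h(t))\le1$$

for $h\in\mathcal H$ and all small $t$ at which $\gamma_h(t)$ exists.

If the $f_\xi$ are analytic and $0$ is not locally optimal, then one of the $\gamma_h$ is a continuous path issuing from $0$ with $d(\gamma_h(t))>1$ for all small $t>0$. Moreover, within any small ball about $0$, at most two components of $\{d>1\}$ have $0$ in their closure.

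*Proof.* The first statement follows from (i)–(iii). For analytic data, the set of $t$ for which $D_h(t)$ meets $\{d>1\}$ is subanalytic [18]. It therefore contains either all small $t>0$ or none. In the first case $\gamma_h$ joins the connected sections in (iii). □

**Remark 1.5.** We have $b_j\ge k_j$, with equality only for $k_j=0$. A contact is therefore strictly 2-convex if its two smallest principal curvatures have a nonnegative sum and are not both zero. In $\mathbf R^3$ this includes every nonplanar point of nonnegative mean curvature.

Call a stationary point $0$ *regular* if it has finitely many contacts $(\xi_i,u_i)$, $i=1,\dots,m$, and all their principal curvatures are less than $1$. The implicit function theorem then gives a unique nearest point on each hypersurface near $u_i$. With $\theta=1$, the vector $\tau$ in Lemma 1.2 is its first-order displacement, and the computation there becomes exact to second order. Thus, near $0$,

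$$U=\max_iU_i,\qquad U_i(z)=\langle u_i,z\rangle+\tfrac12H_i(z)+o(|z|^2),\tag{1.4}$$

where $H_iu_i=u_i$ and $H_i=K_i(I-K_i)^{-1}$ on $u_i^\perp$. Define

$$\Lambda=\Big\{\lambda\ge0\ \Big|\ \sum\lambda_i=1,\ \sum\lambda_iu_i=0\Big\},\qquad H_\lambda=\sum\lambda_iH_i,$$

$$G(h)=\max_{\lambda\in\Lambda}H_\lambda(h),\qquad\sigma=\min\{G(h)\mid h\in N^+,\ |h|=1\}.$$

We put $\sigma=+\infty$ if $N^+=\{0\}$, and call $|\sigma|$ the *margin*. The next lemma is classical [3].

**Lemma 1.6.** Let $0$ be regular. Every limit direction $h$ at $0$ of points with $d\ge1$ satisfies $h\in N^+$ and $G(h)\le0$. If $h\in N^+$ and $G(h)<0$, then $d(th+t^2w)>1$ for some $w$ and all small $t>0$. Hence $0$ is locally optimal if $\sigma>0$, and is not if $\sigma<0$.

*Proof.* For the first statement, use (1.4) in the inequalities $U_i\le0$ and $\sum\lambda_iU_i\le0$. For the second, linear programming duality gives $w$ with $\langle u_i,w\rangle+\frac12H_i(h)<0$ for all $i$. Substitute $th+t^2w$ in (1.4). □

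There is one more mixed case in which no margin is needed.

**Optimality Condition 1.7.** Let $0$ be regular, and let every touching constraint be bounded by a sphere or a hyperplane, with reduced curvature $b_i$ of either sign. Then $0$ is locally optimal if and only if $N^+=\{0\}$ or $\sum\lambda_ib_i\ge0$ for some $\lambda\in\Lambda$.

*Proof.* Parallel surfaces of spheres are spheres. So, near $0$, $d(z)>1$ is equivalent to $\langle u_i,z\rangle+\frac12b_i|z|^2<0$ for all $i$. The inversion $w=z/|z|^2$ turns this system into $\langle u_i,w\rangle+\frac12b_i<0$. Thus $0$ fails to be locally optimal exactly when this open polyhedron is nonempty and unbounded. By duality it is nonempty exactly when $\sum\lambda_ib_i<0$ on $\Lambda$, and its recession cone is then $N^+$. □

## 2. CHECKING OPTIMALITY

We now consider the following problem.

**CHECK.** The input consists of distinct rational unit vectors $u_1,\dots,u_m$ with $0$ in their convex hull, rational forms $K_i$ on $u_i^\perp$ with eigenvalues less than $1$, and a rational $\epsilon\in(0,1)$. It is promised that $|\sigma|\ge\epsilon$. Decide whether $0$ is locally optimal.

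By Lemma 1.6 the answer is the same for all regions with these contacts. Such a region exists. Extend $K_i$ by $K_iu_i=0$, and take the constraints $|z|^2\le4$ and

$$f_i(z)=\langle u_i,z\rangle-1+\tfrac12K_i(z)\le0.$$

Indeed $f_i(z)\le\frac12(|z|^2-1)$, with equality only at $u_i$.

Numbers are written in binary, and "poly" denotes a polynomial in the input length. We use the ellipsoid method [19] in the following form. Let a set $E$ lie in a known ball of radius $2^{\rm poly}$. Suppose that, for each rational point, we can in polynomial time either confirm membership in $E$ or give a linear form that is larger there than at every point of $E$. If $E$ contains a ball of radius $2^{-\rm poly}$, then a point of $E$ is found in polynomial time. If $E$ is also compact and convex, a polynomial of fixed degree that is concave on $E$ can be maximized to accuracy $2^{-\rm poly}$ by a point of $E$. The working precision is fixed in advance.

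Let $N$ be the span of $N^+$. If $\lambda\in\Lambda$ and $\lambda_i>0$, then $u_i\perp N$. So every $H_\lambda$ is $p$-convex on $N$ when the contacts are $p$-convex.

Let $M\ge1$ bound the norms of the $H_i$. If $\sigma\le-\epsilon$, then

$$W_0=\{h\in N^+\mid|h|\le1,\ G(h)\le-\epsilon/8\}\tag{2.1}$$

contains a ball of $N$ of radius $2^{-\rm poly}$. To see this, let $h^*$ attain $\sigma$. Since $G$ is $2M$-Lipschitz on the unit ball, $W_0$ contains $\frac12h^*+\frac{\epsilon}{16M}(N^+\cap B(0,1))$. Since $N^+$ is a rational polyhedral cone, this set contains such a ball.

**Theorem 2.1.** If all contacts are 2-convex, CHECK is solvable in polynomial time. If $0$ is not locally optimal, the algorithm finds $h\in N^+$ with $G(h)<0$, and hence an expanding parabola.

*Proof.* We work in $N$. Fix a rational $\lambda^0\in\Lambda$ and put $H^0=H_{\lambda^0}$. If $H^0$ is positive semidefinite, then $\sigma\ge0$, and the promise gives $\sigma>0$. Otherwise Gaussian elimination gives a rational $g$ with $H^0(g)<0$. For each of the two signs of $g$, we search the hyperplane $A=\{k\in N\mid\langle k,g\rangle=1\}$ for a point of

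$$E=\{k\in A\cap N^+\mid G(k)<0\}.$$

By Lemma 1.1, $H^0$ is strictly convex on $A$. So $E$ lies in a rational ellipsoid of size $2^{\rm poly}$. If $\sigma\le-\epsilon$, the ball in $W_0$ lies in one of the two cones forming $\{H^0<0\}$. For one sign of $g$, therefore, $E$ contains a ball of $A$ of radius $2^{-\rm poly}$.

Membership in $E$ is tested by linear programming. For a rational $h\in A\setminus E$, a separating form is obtained as follows.

- If $h\notin N^+$, use a violated inequality.
- If $H^0(h)\ge0$, use $H^0(h,\cdot)$, which separates by convexity on $A$.
- Otherwise $H^0(h)<0\le H_\lambda(h)$ for a computed $\lambda\in\Lambda$. Take the rational convex combination $H'$ of these two forms with $H'(h)=0$. For $k\in E$ we have $H'(k)<0$, and Lemma 1.1 applied to $H^0$ gives $\langle h,k\rangle>0$. By (1.1), $H'(h,k)<0=H'(h,h)$. Use $H'(h,\cdot)$.

The ellipsoid method thus finds a point of $E$ for one of the signs if $\sigma\le-\epsilon$. If $\sigma\ge\epsilon$, there is no such point. □

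For larger $p$ we solve a more general feasibility problem. For a quadratic polynomial $q(z)=A(z)+\langle b,z\rangle+c$ and a symmetric matrix $X$, put

$$q[z,X]=\operatorname{tr}(AX)+\langle b,z\rangle+c=q(z)+\operatorname{tr}(A\Sigma),\qquad\Sigma=X-zz^T.$$

If $A$ is $p$-convex and $\Sigma\succeq0$, then

$$p\,\lambda_{\max}(\Sigma)\le\operatorname{tr}\Sigma\quad\Longrightarrow\quad\operatorname{tr}(A\Sigma)\ge0.\tag{2.2}$$

Indeed, for $\Sigma\ne0$ the eigenvalues of $p\Sigma/\operatorname{tr}\Sigma$ lie in $[0,1]$ and sum to $p$. This matrix is therefore a convex combination of orthogonal projections of rank $p$.

**Theorem 2.2.** Let $p\ge2$, let $\mathcal Q$ be a family of quadratic polynomials with $p$-convex quadratic parts, and put

$$W=\{z\mid q(z)\le0\ \ \forall q\in\mathcal Q\}.$$

Suppose that for rational $(z,X)$ we can, in polynomial time, either confirm that all $q[z,X]\le0$ or return a rational $q\in\mathcal Q$ violating this.

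Given rational $\rho,\epsilon\in(0,\frac12]$, one can compute in time $\epsilon^{-O(p^2\log p)}\cdot{\rm poly}$ a list of points with the following property. If $B(w,\rho)\subset W$ and $|w|\le1$, then some listed point lies in $W$ or within $\epsilon$ of $w$. All listed points satisfy the linear inequalities in $\mathcal Q$.

*Proof.* It suffices to treat $\epsilon=\frac12$ with a list of $p^{O(p^2)}$ points. We then recenter at each listed point, magnify by $2$, and repeat, for $\lceil\log_2(1/\epsilon)\rceil$ rounds in all. All the points obtained are kept.

Put $\delta=1/(16p)$ and $\eta=2^{-21}p^{-2}$. We build a tree. Each node carries a set of slab constraints $(\langle v,z\rangle-a)^2-\delta^2\le0$, and the root carries none. The *relaxation* of a node is the compact convex set of pairs $(z,X)$ such that

$$\Sigma\succeq0,\qquad\operatorname{tr}X\le2,\qquad q[z,X]\le0$$

for all $q\in\mathcal Q$ and all slabs $q$ of the node. On it we maximize

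$$\phi(\Sigma)=\operatorname{tr}\Sigma-\tfrac14\operatorname{tr}\Sigma^2.$$

On $\{\Sigma\succeq0,\ \operatorname{tr}\Sigma\le2\}$, the function $\phi$ is increasing in the semidefinite order and lies between $\frac12\operatorname{tr}\Sigma$ and $\operatorname{tr}\Sigma$. The midpoint of two pairs has

$$\bar\Sigma=\tfrac12(\Sigma+\Sigma')+\tfrac14(z-z')(z-z')^T.\tag{2.3}$$

Consequently, with the Frobenius norm,

$$\phi(\bar\Sigma)\ge\tfrac12\bigl(\phi(\Sigma)+\phi(\Sigma')\bigr)+\tfrac1{16}\|\Sigma-\Sigma'\|^2.\tag{2.4}$$

In particular, the objective is concave in $(z,X)$.

At each node run the ellipsoid method with accuracy $\eta$. Discard the node if no feasible pair is returned within the time bound. Otherwise list the returned $z$, and compute a rational unit vector $v$ with $\Sigma(v)\ge\lambda_{\max}(\Sigma)-1/(128p)$. For each $a\in\delta\mathbf Z\cap[-1,1]$, create a child by adding the slab given by $v$ and $a$. Stop at depth $1+1/\eta$. The tree has $p^{O(p^2)}$ nodes.

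Call a node *good* if $|\langle v,w\rangle-a|\le\delta/2$ for each of its slabs. Its relaxation then contains $(z,zz^T)$ whenever $|z-w|\le\min(\rho,\delta/2)$. The convex hull of these pairs contains a ball of radius $2^{-\rm poly}$. So the ellipsoid method succeeds at a good node. The root is good, and each good node above the last level has a good child.

Suppose that the point listed at a good node satisfies $z\notin W$ and $|z-w|>\frac12$. By (2.3), the midpoint of $(z,X)$ and $(w,ww^T)$ has $\operatorname{tr}\bar\Sigma>1/16$. Near-optimality gives

$$\operatorname{tr}\Sigma\ge\phi(\Sigma)>\tfrac1{32}-\eta>\tfrac1{64}.$$

Since $z\notin W$, some $q\in\mathcal Q$ has $q(z)>0\ge q[z,X]$. By (2.2), $\lambda_{\max}(\Sigma)>1/(64p)$, and hence $\Sigma(v)\ge1/(128p)$.

The pair returned at a good child has $\Sigma'(v)\le\delta^2\le1/(256p)$. So $\|\Sigma-\Sigma'\|\ge1/(256p)$. Both pairs lie in the relaxation of the parent. By (2.4) and near-optimality at the parent,

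$$\phi(\Sigma')\le\phi(\Sigma)+2\eta-2^{-19}p^{-2}=\phi(\Sigma)-2\eta.$$

As $0\le\phi\le2$, this cannot happen at every step of a path of good nodes. □

**Corollary 2.3.** If all contacts are $p$-convex, where $p\ge2$, CHECK is solvable in time $(2M/\epsilon)^{O(p^2\log p)}\cdot{\rm poly}$.

*Proof.* Choose a rational orthogonal basis of $N$ with lengths in $[1,2]$. In these coordinates the forms $H_\lambda$ are $4p$-convex. This follows from (2.2): if $D$ is diagonal with entries in $[1,2]$ and $\Pi$ is an orthogonal projection of rank $4p$, then $D\Pi D$ has norm at most $4$ and trace at least $4p$.

Apply Theorem 2.2 to the inequalities defining $W_0$ in (2.1), with accuracy $\epsilon/(100M)$. The required test is a linear program over $\Lambda$. All listed points lie in $N^+$. If $\sigma\le-\epsilon$, one of them is within $\epsilon/(50M)$ of $W_0$, and so has $G<0$. If $\sigma\ge\epsilon$, none has $G<0$. □

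## 3. THE CLASSIFICATION

A *shape* is an infinite list of rational numbers less than $1$, all but finitely many of which equal one value, the *bulk*. A contact in $\mathbf R^n$ has this shape if its principal curvatures are the exceptional entries, with the bulk filling the remaining places. The principal directions are arbitrary.

Let $\mathcal K$ be a finite set of shapes, and let CHECK($\mathcal K$) be CHECK restricted to contacts with these shapes. We call $\mathcal K$

- *concave* if no shape has a positive entry;
- *umbilic* if every shape is constant;
- *$p$-convex* if the list of reduced curvatures of every shape is $p$-convex.

**Theorem 3.1.** Every finite set $\mathcal K$ of shapes falls under exactly one of the following cases.

(a) $\mathcal K$ is concave, umbilic or 2-convex. Then CHECK($\mathcal K$) is solvable in polynomial time.

(b) Case (a) fails, but $\mathcal K$ is $p$-convex for some $p$. Then CHECK($\mathcal K$) is coNP-hard, and is solvable in time polynomial in the input length and $1/\epsilon$.

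(c) Case (a) fails and $\mathcal K$ is $p$-convex for no $p$. Then CHECK($\mathcal K$) is coNP-hard even when $1/\epsilon$ is bounded by a polynomial in $n$.

For example, the reduced curvatures $(-\frac12,\frac12,\frac12,\dots)$ fall under (a), and $(-\frac12,\frac14,\frac14,\dots)$ fall under (b). A nonconstant nonnegative shape together with a nonzero nonpositive shape falls under (c). This last example is the mixture of convex and complementary convex constraints discussed in [1], [2].

The proof uses two lemmas. The first shows that the three classes in (a) are the only obstructions to the sign pattern $(+,-,-)$. Constants may depend on $\mathcal K$.

**Lemma 3.2.** Let $\nu\ge2$, and suppose that $\mathcal K$ is neither concave, umbilic nor $\nu$-convex. In time polynomial in $\nu$, one can find $Q\le{\rm poly}(\nu)$ vectors, each an arrangement of $\nu+1$ reduced curvatures of a single shape, whose sum is

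$$(c,-a,\dots,-a).$$

Here $a$ and $c$ are bounded below by a positive constant.

*Proof.* Multiply all reduced curvatures by a common denominator. Consider the pairs $(\alpha,\beta)$, where $\alpha$ is the sum of $\nu$ entries of a shape and $\beta$ is one further entry. There are boundedly many such pairs, and their coordinates are integers of size $O(\nu)$.

Suppose that their convex hull misses the quadrant $\alpha<0<\beta$. By separation there are $s,t\ge0$, not both zero, with

$$s\alpha/\nu\ge t\beta\tag{3.1}$$

for all pairs. Fix $\nu+1$ entries of a shape, with sum $T$. Adding (3.1) over the choices of the distinguished entry gives $(s-t)T\ge0$.

Since $\mathcal K$ is not $\nu$-convex, some pair has $\alpha<0$. It then has $\beta\le0$, so $T<0$. Since $\mathcal K$ is not concave, some pair has $\beta>0$. It then has $\alpha\ge0$, so $T>0$. Therefore $s=t$. Now (3.1) says that each of any $\nu+1$ entries is at most the mean of the others. So every shape is constant, a contradiction.

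The hull thus meets the quadrant. Since the quadrant is unbounded, it meets a segment joining two of the pairs. The corresponding parameters form an interval whose endpoints have denominators $O(\nu)$. Its midpoint gives a combination in the quadrant with nonnegative integer coefficients of size $O(\nu^2)$. For each pair in this combination, put the distinguished entry first and take all $\nu$ cyclic shifts of the other entries. □

**Lemma 3.3.** Under the assumptions of Lemma 3.2, let $e\ge\nu+1$. There is a rational diagonal form $\Delta$ on $\mathbf R^e$ with bounded entries and the following two properties.

1. Its first entry is at least $1/{\rm poly}(\nu)$, and its next $\nu$ entries are at most $-1/{\rm poly}(\nu)$.
2. For every cone $Z=\{h\in\mathbf R^e\mid\langle a_j,h\rangle\le0\ \forall j\}$ with finitely many rational $a_j$ and nonempty interior, there are rational contact data with shapes in $\mathcal K$, in dimension $e+{\rm poly}(\nu)$, for which $N^+=Z\times\{0\}$ and $G=\Delta$ on $N^+$.

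The form and the data can be computed in polynomial time.

*Proof.* We may assume that the $a_j$ are distinct and nonzero. Let $l$ be a sufficiently large constant multiple of $Q$. Work in $\mathbf R^e\oplus\mathbf R^{l^2}$, and let $v_1,\dots,v_{l^2}$ be the standard basis of the second summand. Take two groups of touching points:

$$v_1,\ \dots,\ v_{l^2},\ -\frac1l\sum_iv_i,\qquad\text{and}\qquad\frac{2a_j+(1-|a_j|^2)v_1}{1+|a_j|^2}.$$

These are distinct rational unit vectors. The first group positively spans $\mathbf R^{l^2}$, so $N^+=Z\times\{0\}$. Pairing with an interior point of $Z$ shows that the second group has zero multipliers. Hence $\Lambda$ is a single point, with weights proportional to $(1,\dots,1,l)$ on the first group.

A Householder reflection gives a rational orthonormal basis of the hyperplane orthogonal to any rational unit vector. Use such bases as principal directions. For the first group choose them to contain the coordinate vectors of $\mathbf R^e$.

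Assign each vector of Lemma 3.2 to $l^2/Q$ of the points $v_i$, as their reduced curvatures in the first $\nu+1$ coordinate directions. Distribute the remaining entries of the corresponding shape arbitrarily. Give all other touching points any shape in $\mathcal K$.

Let $\Delta$ be the restriction of the unique $H_\lambda$ to $\mathbf R^e$. It is diagonal, bounded and independent of $Z$. Its first $\nu+1$ entries are

$$\frac{(l^2/Q)(c,-a,\dots,-a)+O(l)}{l^2+l},$$

with the error bound holding entrywise. They have the required signs and sizes when $l/Q$ is large. □

*Proof of Theorem 3.1.* In the concave case $G\le0$ on $N^+$. Under the promise, $0$ is then locally optimal exactly when $N^+=\{0\}$, which is the condition of [1]. In the umbilic case $G(h)=|h|^2\max_\Lambda\sum\lambda_ib_i$ on $N^+$. Both cases reduce to linear programming. The other algorithms are given by Theorem 2.1 and Corollary 2.3, where $M$ depends only on $\mathcal K$.

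For hardness, take a 3SAT formula in $\mu\ge3$ variables, with three literals in each clause. Let $P_0$ be the set of $\zeta\in[0,1]^\mu$ for which the literals $\zeta_j$ or $1-\zeta_j$ of every clause have sum at least $1$. The point $(\frac12,\dots,\frac12)$ is interior to $P_0$. If $\zeta\in P_0$ has no coordinate in $[\frac13,\frac23]$, then rounding it satisfies the formula.

We construct a full-dimensional polytope $P$ over $P_0$, a quadratic function $\psi$ and a number $\tau>0$ such that

$$\begin{cases}\psi=-\tau&\text{at some point of }P\text{ over each binary }\zeta\in P_0,\\ \psi\ge\tau&\text{on }P\text{ wherever some }\zeta_j\in[\frac13,\frac23].\end{cases}\tag{3.2}$$

*Construction with $\nu=\mu$, for case (c).* Take $P=P_0$, $\tau=\frac49$ and

$$\psi=\mu-\tau-\sum_j(2\zeta_j-1)^2.$$

*Construction with $\nu=2$, available whenever (a) fails.* Introduce variables $\omega_j$. Starting from $x_0=y_0=0$, define the linear functions

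$$x_j=\tfrac18x_{j-1}+\zeta_j,\qquad y_j=\tfrac1{64}y_{j-1}+\tfrac14\omega_j+\zeta_j.$$

Let $P$ be given by

$$\zeta\in P_0,\qquad0\le\omega_j\le2,\qquad\omega_j\ge x_{j-1}-2(1-\zeta_j).$$

On $P$ we have $0\le x_j<2$. The point with all $\zeta_j=\frac12$ and all $\omega_j=1$ is interior. The two lower bounds on $\omega_j$ give

$$\omega_j-\zeta_jx_{j-1}\ge-\zeta_jx_{j-1},\qquad\omega_j-\zeta_jx_{j-1}\ge-(1-\zeta_j)(2-x_{j-1}).$$

Averaging with weights $1-\zeta_j$ and $\zeta_j$ yields $\omega_j-\zeta_jx_{j-1}\ge-2\zeta_j(1-\zeta_j)$. Hence

$$y_j-x_j^2\ge\tfrac1{64}(y_{j-1}-x_{j-1}^2)+\tfrac12\zeta_j(1-\zeta_j).$$

For binary $\zeta\in P_0$, the choice $\omega_j=\zeta_jx_{j-1}$ is feasible and gives $y_j=x_j^2$. Thus (3.2) holds with $\tau=64^{-\mu}$ and $\psi=y_\mu-x_\mu^2-\tau$.

*Realization.* Homogenize $\psi$ with a variable $s$. In the two constructions we obtain, respectively,

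$$(\mu-\tau)s^2-\sum_j(2\zeta_j-s)^2,\qquad\Big(\frac{s+y'}2\Big)^2-\Big(\frac{s-y'}2\Big)^2-x_\mu^2,$$

where $y'=y_\mu-\tau s$. Each form has one positive and $\nu$ negative squares. The linear forms being squared are a coordinate system in the first case. In the second case they become one after adding $\zeta_j,\omega_j$ for $j<\mu$. All these coordinates are bounded by a constant on $\{1\}\times P$.

Take $\Delta$ from Lemma 3.3. Multiply the first $\nu+1$ coordinates by rational approximations of the square roots that match their coefficients to those of $\Delta$. Multiply the other coordinates by a small positive rational. In polynomial time this gives a rational isomorphism $T$ such that, for $z\in P$,

$$|\Delta(T(1,z))-\psi(z)|\le\tau/2,\qquad|T(1,z)|^2\le{\rm poly}(\mu).$$

Apply Lemma 3.3 to the cone $Z$ generated by $T(\{1\}\times P)$. By (3.2), with a suitable $\epsilon=\tau/{\rm poly}(\mu)$, we have $\sigma\le-\epsilon$ if the formula is satisfiable and $\sigma\ge\epsilon$ otherwise. So $0$ is locally optimal exactly when the formula is unsatisfiable. In the first construction $1/\epsilon$ is polynomially bounded. □

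**Remark 3.4.** The classes also differ geometrically, with no complexity assumption. Suppose that (a) fails, and use the construction with $\nu=2$ and no clauses. It has dimension $2\mu+O(1)$ and $O(\mu)$ quadratic constraints. By (3.2), the unit vectors of $N^+$ with $G\le0$ split into $2^\mu$ disjoint compact sets, according to the rounding of $\zeta$. Each set contains a vector with $G<0$.

By Lemma 1.6, in every sufficiently small ball about $0$ the set $\{d>1\}$ then has at least $2^\mu$ components with $0$ in their closure. For analytic constraints with strictly 2-convex contacts, Optimality Condition 1.4 allows at most two.

## 4. OTHER RESULTS

Theorem 2.2 also applies to the global problem. No assumption on the touching points or the margin is needed here.

**Theorem 4.1.** Let $p\ge2$, and let $S\subset B(0,1)$ be defined by any finite number of rational quadratic inequalities with $p$-convex Hessians. Let $r^*=\max_S d$. Given a rational $\epsilon\in(0,r^*)$, one can compute a ball contained in $S$, of radius at least $r^*-\epsilon$, in time $(2/\epsilon)^{O(p^2\log p)}\cdot{\rm poly}$.

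*Proof.* For each multiple $r\in(0,1]$ of $\epsilon/2$, take

$$\mathcal Q=\{f_\xi(\,\cdot+y)\mid\xi\in\Omega,\ |y|\le r\}.$$

Then $W=\{z\mid B(z,r)\subset S\}$. If $A_\xi$ is the quadratic part of $f_\xi$, the test required in Theorem 2.2 asks whether

$$f_\xi(z+y)+\operatorname{tr}(A_\xi\Sigma)>0$$

for some $\xi$ and some $|y|\le r$. This is a trust-region problem. Whether a rational quadratic is positive somewhere on a rational ball can be decided in polynomial time, and a rational witness can be found [20].

Apply Theorem 2.2 with both parameters equal to $\epsilon/2$. If $r\le r^*-\epsilon/2$, then $W$ contains the ball of radius $\epsilon/2$ about an optimal center, so the list meets $W$. The same test with $\Sigma=0$ recognizes points of $W$. Return the largest successful $r$ and its center. □

**Remark 4.2.** The hypothesis of Theorem 4.1 is sharp among shapes. Regard a shape now as a list of Hessian eigenvalues, with no upper bound on its entries, and suppose that it is $p$-convex for no $p$. With linear constraints and constraints of this shape, it is NP-hard to distinguish an empty feasible set from one containing a ball of radius $1/{\rm poly}(n)$.

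Indeed, either the bulk is negative, or it is zero and some entry is negative. Start from $P_0$, in the variables $v_j=2\zeta_j-1$. Impose $|v|^2\ge\mu-\frac12$ in the first case, and $v_j^2\ge\frac12$ for every $j$ in the second. Put the remaining exceptional eigenvalues on extra variables, confined to a box so small that they change these inequalities by at most $\frac14$.

Every feasible point has $v_j^2\ge\frac14$ for all $j$, and so rounds to a satisfying assignment. Conversely, a satisfying sign vector multiplied by $1-1/(20\mu)$ is the center of a feasible ball of radius $1/{\rm poly}(\mu)$. Finally, rescale the set into $B(0,1)$, and multiply each constraint by the positive factor that gives it the prescribed Hessian.

The classification itself extends beyond balls. Consider a Fritz John point of a $C^2$ program

$$\min F_0(z)\quad\text{s.t.}\quad F_i(z)\le0,\quad i=1,\dots,m.$$

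Define $N^+$, $\Lambda$ and $\sigma$ as in Section 1, using the gradients $u_i$ and Hessians $H_i$ of the objective and of the active constraints.

**Corollary 4.3.** Suppose that these data are rational, that $|\sigma|\ge\epsilon$, and that the Hessian eigenvalues are taken from a fixed finite set of shapes. Then Theorem 3.1 holds for checking local minimality, with Hessian eigenvalues in place of reduced curvatures.

*Proof.* Lemma 1.6 uses only the expansions (1.4), which hold for the increments of the $F_i$. The algorithms use only the polyhedra $N^+$ and $\Lambda$ and the forms $H_\lambda$ on $N$. Lemma 3.2 holds for arbitrary rational entries. In Lemma 3.3, assign the one additional eigenvalue of each Hessian to the direction $u_i$, and take any one of the resulting functions as the objective. □

Two limitations remain. We have not classified the complexity of CHECK without the promise on $\sigma$. Also, Theorem 1.3 is proved only under strict 2-convexity.
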